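# Pointwise Importance Controls the Loss of Variable Selection for Continuously Differentiable Functions in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection scales Bayesian optimization (BO) to high dimensions by optimizing a few variables and filling in the others. The regret analysis of Song et al. charges every unselected variable its largest partial derivative anywhere in the domain. This gives no useful bound when many variables are important somewhere. In this paper, we bound the loss by the *local residual* $\tau_d$, the largest $\ell_1$ norm of the gradient after its $d$ largest entries are removed at each point separately. For every continuously differentiable function on $[0,1]^D$, we prove that one fixed set of at most $d$ variables can be optimized to within $3^d(d+1)\tau_d$ of the global maximum under every fill-in. We also prove that reading at most $d(d+1)/2$ variables adaptively determines the function everywhere to within $K_d\tau_d$, where $K_d=(d+1)(d+3)!/6$. The constants grow quickly with $d$, but depend neither on $D$ nor on any bound on the derivatives. The proofs use persistent homology. For bounded functions with bounded partial derivatives, we give a method that uses $\tilde O(\log D)$ noisy evaluations, for fixed $d$ and $\epsilon$. It finds at most $d(d+1)/2$ variables, and values for them, that lose $O_d(\tau_d+\epsilon)$ under the worst fill-in.

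## 1 Introduction

BO is a standard tool for expensive black-box functions, but its cost grows quickly with the dimension $D$. Variable selection methods such as Dropout [3] and MCTS-VS [1] therefore optimize only a subset $M$ of the variables. A "fill-in" strategy supplies the values of the rest.

Song et al. [1] analyzed this scheme under the worst possible fill-in. Their regret bound pays, in every iteration, a multiple of $\sum_{i\notin M}\max_x|\partial_i f(x)|$. With $d$ selected variables, this sum is at best the *global residual*

$$\rho_d(f)=\min_{|M|\le d}\ \sum_{i\notin M}\ \max_{x}|\partial_i f(x)|.$$

It is small only if the same few variables are important everywhere. Song et al. list this reliance on low effective dimension as a limitation. They also report that their method works well on locomotion tasks in which every variable is valid, and suggest that optimizing a subset may suffice there.

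In this paper, we give a condition under which a subset does suffice. We exchange the order of the minimum and the maximum, and define the *local residual*

$$\tau_d(f)=\max_{x}\ \min_{|M|\le d}\ \sum_{i\notin M}|\partial_i f(x)|. \tag{1}$$

The important variables may now change from point to point, on arbitrarily fine scales, and the gradient may be dense everywhere. We always have $\tau_d\le\rho_d$, and it can happen that $\tau_2=0$ while $\rho_2$ is of order $D$.

Definition (1) singles out no subset. Nevertheless, we prove the following for every $C^1$ function on $[0,1]^D$.

- A single set of at most $d$ variables loses at most $3^d(d+1)\tau_d$, for all fill-ins simultaneously (Theorem 4.2). The number $d$ is optimal.
- A decision tree of depth $d(d+1)/2$ determines $f$ uniformly to within $K_d\tau_d$, where $K_d=(d+1)(d+3)!/6$ (Theorem 4.3). Hence this many variables suffice even if an adversary chooses the fill-in *after* the selected values, which is the model of [1].

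If $f$ and its partial derivatives are bounded, the second result leads to a selection method whose number of evaluations is nearly logarithmic in $D$. The linear term of its regret is a $d$-dependent multiple of $\tau_dT$ (Theorem 4.5).

## 2 Background

### 2.1 Bayesian Optimization with Variable Selection

We maximize $f$ over $X=[0,1]^D$, and write $x^*$ for a maximizer and $f^*=f(x^*)$. An evaluation at $x^t$ returns $f(x^t)$ plus independent $\mathcal N(0,\eta^2)$ noise. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x^t))$.

For $M\subseteq[D]$, we write $x=[u,y]$, where $u=x_M$ and the fill-in $y$ consists of the other variables. The worst-case value of a selection is

$$\operatorname{val}(M,u)=\min_y f([u,y]).$$

The analysis in [1], which extends those of GP-UCB [2] and Dropout [3], assumes that this value is returned.

### 2.2 High-dimensional Optimization

**Low Effective Dimension.** Chen et al. [4] and Tyagi and Gärtner [5] obtain regret with at most logarithmic dependence on $D$ when $f$ depends on $d$ fixed variables. Random embeddings [6, 7] assume a fixed effective subspace, exactly or approximately. DeVore et al. [8] recover functions that are close to a function of $d$ fixed variables. In all of these guarantees the structure is the same throughout the domain.

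**Sparse Gradients.** Wang et al. [9] and Cai et al. [10] allow the important entries of the gradient to vary with $x$, and [10] reports compressible gradients in applications. Their guarantees concern convex functions or stationary points. Kohler et al. [11] study regression with low local dimension, and assume a decomposition into finitely many pieces.

**Rigidity and Sensitivity.** A $C^1$ solution of $u_xu_y=0$ on a rectangle depends on one variable. See Bruckner et al. [12], and Korobkov [13] for more general planar results. This is the case $D=2$, $\tau_1=0$ of Theorem 4.3.

Theorem 4.3 can also be seen as a continuous, approximate analogue of the sensitivity theorem for Boolean functions [14]. For real-valued functions on the discrete cube, the direct $\ell_1$ version of that theorem fails [15]. Austin [16] showed that functions with bounded $\|\nabla f\|_1$ are close to functions of few variables *on average*, which does not control the maximum or the worst fill-in. We know of no published uniform bound in terms of (1).

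### 2.3 Persistent Homology

Let $g$ be continuous and piecewise linear (PL) on $X$. For a compact polyhedron $P\subseteq X$, let $P_t=P\cap\{g\le t\}$. For $Q\subseteq P$, let $\mathcal H_t(P,Q)$ be the total homology of $(P_t,Q_t)$ with coefficients in $\mathbb F_2$. The *lifetime* of the pair is

$$\ell(P,Q)=\inf\{\theta\ge0:\ \mathcal H_t(P,Q)\to\mathcal H_{t+\theta}(P,Q)\text{ is zero for all }t\}.$$

This is the length of the longest bar in persistent homology [17], and is related to boundary depth [18]. We use two elementary properties.

**(L1)** If $R\subseteq Q\subseteq P$, each of $\ell(P,Q)$, $\ell(P,R)$ and $\ell(Q,R)$ is at most the sum of the other two.

Indeed, each of the three groups lies between the other two in the exact sequence of the triple. Once the image of a class has died in the next group, the class comes from the previous group, and it dies when that preimage does.

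**(L2)** If $P^1,\dots,P^n$ have their pairwise intersections inside $Q$, then $\ell(Q\cup\bigcup_aP^a,Q)=\max_a\ell(P^a,P^a\cap Q)$.

Indeed, the relative simplicial chain complex is a direct sum.

Otherwise we use only textbook facts about cup and cap products and the Künneth formula [19].

## 3 MaxMin-VS Method

In this section, we describe a variable selection method called MaxMin-VS. It first screens the variables, by comparing evaluations along the levels of a balanced binary tree over $[D]$. This produces a list whose length does not depend on $D$. Identifying an index bit by bit is a standard device from group testing and sparse recovery, and is also used in [8].

The method then scores each small subset of the list together with values for it. The variable score of MCTS-VS is an average of observations. Our score is a minimum, because it estimates $\operatorname{val}(M,u)$.

### 3.1 Details of MaxMin-VS

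The inputs are $d\ge1$, a bound $L>0$ on the partial derivatives, the noise level $\eta$, and $\epsilon,\delta\in(0,1)$. The value of $\tau_d$ is not needed. Set

$$k=\tfrac{d(d+1)}2,\qquad m=\lceil kL/\epsilon\rceil,\qquad G=\{\tfrac1m,\dots,\tfrac mm\},\qquad b=\lceil\log_2D\rceil,$$

$$n_1=\Big\lceil(2m)^{2k+2}\ln\tfrac{3k}\delta\Big\rceil,\qquad n_2=\Big\lceil m^{2k}\ln\tfrac{3(1+n_1m)^k}\delta\Big\rceil,\qquad n_0=n_1(b+2)+n_2.$$

Each estimate $\hat f(x)$ averages $r=1+\lfloor2\eta^2\epsilon^{-2}\ln(6n_0/\delta)\rfloor$ fresh evaluations. Let $I_l$ be the set of indexes $i$ for which the $l$-th binary digit of $i-1$ is 1.

**Algorithm 1: MaxMin-VS**

1. Set $J=\emptyset$, and repeat lines 2–4 a total of $n_1$ times.
2. Sample $x,x'\in G^D$ and $B\subseteq[D]$ independently and uniformly. For $A\subseteq B$, let $x^A$ equal $x'$ on $A$ and $x$ elsewhere.
3. Estimate $f$ at $x$, at $x^B$, and at $x^{B\cap I_l}$ for $l=1,\dots,b$.
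4. Set digit $l$ to 1 if $\hat f(x^{B\cap I_l})$ is closer to $\hat f(x^B)$ than to $\hat f(x)$, and to 0 otherwise. Add the index with these digits to $J$, if it lies in $[D]$.
5. Sample $n_2$ new uniform points of $G^D$, and estimate $f$ at them.
6. For each $M\subseteq J$ with $|M|\le k$ and each $u\in G^M$, let the score be the smallest estimate among the points of line 5 with $x_M=u$. The score is $-\infty$ if there is no such point.
7. Let $(\hat M,\hat u)$ have the largest score. In all later iterations, set $x_{\hat M}=\hat u$ and use any fill-in strategy.

Lines 1–6 use $N=n_0r$ evaluations. Like the initial design of MCTS-VS, they set all $D$ variables.

## 4 Theoretical Analysis

The structural results need only the following assumption, so they also apply to every $C^1$ sample path of a Gaussian process. All proofs are in Appendix A.

**Assumption 4.1.** The function $f$ is continuously differentiable on $X=[0,1]^D$.

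**Residual Analysis.** We first let the fill-in be chosen before the selected variables are optimized.

**Theorem 4.2.** *Under Assumption 4.1, for every $d\ge1$ there is $M\subseteq[D]$ with $|M|\le d$ such that*

$$\min_y\ \max_u\ f([u,y])\ \ge\ f^*-3^d(d+1)\,\tau_d(f).$$

The next result describes the whole function. A *decision tree of depth $k$* is a rule that reads at most $k$ variables of $x$, one at a time. Which variable is read next, and when to stop, may depend arbitrarily on the values already read. Let $S(x)$ be the set of variables read on input $x$.

**Theorem 4.3.** *Under Assumption 4.1, for every $d\ge1$ there is a decision tree of depth $d(d+1)/2$ such that, for all $x,x'\in X$,*

$$x'_{S(x)}=x_{S(x)}\quad\Longrightarrow\quad|f(x')-f(x)|\le K_d\,\tau_d(f),\qquad K_d=\frac{(d+1)(d+3)!}{6}.$$

*In particular, $M=S(x^*)$ satisfies $\operatorname{val}(M,x^*_M)\ge f^*-K_d\tau_d(f)$.*

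Both theorems are informative when $\tau_d$ is small compared with the reciprocal of their constants. As a complement, the constant can be made absolute if the number of variables may depend on the accuracy and on a gradient bound.

**Proposition 4.4.** *For all $d\ge1$ and $L_1,\epsilon>0$, there is a number $q$, independent of $D$, with the following property. Every $f$ that satisfies Assumption 4.1 and $\|\nabla f\|_1\le L_1$ has a set $M$ with $|M|\le q$ such that $x_M=x'_M$ implies $|f(x)-f(x')|\le4\tau_d(f)+\epsilon$.*

**Regret Analysis.** Theorem 4.3 allows a good selection to be found from few evaluations. Below, $\tilde O$ hides constants that depend on $d,L,\eta$, and factors polylogarithmic in $1/\epsilon$, $1/\delta$ and $\log D$.

**Theorem 4.5.** *Let Assumption 4.1 hold with $D\ge2$, $0\le f\le1$ and $|\partial_if|\le L$ for all $i$. Let $k=d(d+1)/2$. With probability at least $1-\delta$, after $N=\tilde O(\epsilon^{-2k-4}\log D)$ evaluations, MaxMin-VS selects at most $k$ variables with*

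$$\operatorname{val}(\hat M,\hat u)\ge f^*-(4k+2)\big(K_d\tau_d(f)+2\epsilon\big).$$

*If $T>\log D$ and $\epsilon=(\log D/T)^{1/(2k+5)}$, then on the same event, for every fill-in strategy,*

$$R_T\le\tilde O\Big(T^{1-\frac1{2k+5}}(\log D)^{\frac1{2k+5}}\Big)+(4k+2)K_d\,\tau_d(f)\,T.$$

**Computational Complexity Analysis.** Forming a point takes $O(D)$ operations. Line 6 compares at most $(1+n_1m)^k$ candidates with $n_2$ points, and neither number depends on $D$. With the other inputs fixed, the selection thus takes $\tilde O(D\log D)$ operations.

**Insight.** A variable with a large partial derivative somewhere need not be selected. It is enough that few variables are important at the same point. The reason is topological, and the proof has three steps.

1. Moving only locally unimportant variables, we can deform the cube continuously into the set of points that differ from a given point in at most $d$ coordinates.
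2. Consequently, a long-lived homology class carried by $d$ variables persists under every fill-in.
3. Two such classes cannot use disjoint sets of variables, because level sets with different values would then cross.

Step 3 shows that reading the variables of one class removes all classes of that order. This induction follows the maxonomial argument of Nisan and Smolensky (see [20]), with homology classes in place of monomials. Step 2 was inspired by microlocal cut-off arguments [21], but needs no sheaf theory.

## 5 Examples

We report no experiments. The following examples separate the two residuals and show which parts of the theorems are necessary.

**The Global Residual Can Be Much Larger.** Let $\phi_2,\dots,\phi_D:[0,1]\to[0,1]$ be smooth, with disjoint supports and maximum 1. Let

$$f(x)=\sum_{i\ge2}\phi_i(x_1)x_i+h(x),\qquad\|\nabla h\|_1\le\tau<1.$$

Here $x_1$ chooses a branch and each branch has its own parameter, as in a conditional search space. We have $\tau_2(f)\le\tau$, whereas $\rho_k(f)\ge(1-\tau)(D-1-k)$ for every $k$.

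**Small Local Residual Is Not a Small Gradient Perturbation.** Let $\psi\ne0$ be smooth and supported in $[0,\frac12)$, with $|\psi|,|\psi'|\le1$. Let

$$f(x_1,x_2)=\tau\psi(x_1)\psi(x_2)\sin(nx_1)+\tau\psi(1-x_1)\psi(1-x_2)\sin(nx_2).$$

Then $\tau_1(f)\le\tau$, while the maxima of both partial derivatives grow without bound in $n$. Thus $\nabla f$ is far from the gradient of any function with $\tau_1=0$, since such a function depends on one variable.

**Necessary Features.** In each of the following cases, we use the fill-in 0.

- For $f=x_1\cdots x_d$ we have $\tau_d=0$, and selecting $d-1$ variables loses 1. So the size $d$ in Theorem 4.2 is optimal.
- For $f=\frac\tau D\sum_ix_i$ we have $\tau_d\le\tau$, and selecting $k$ variables loses $\tau(1-k/D)$. So a loss of order $\tau_d$ per iteration is unavoidable.
- For $f=-\beta^{-1}\ln\sum_{i\le d+1}e^{-\beta x_i}$ we have $\tau_d\le1/(d+1)$, and the loss with $d$ variables tends to 1 as $\beta\to\infty$. So the constant in Theorem 4.2 must be at least $d+1$.
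- The function $\min_ix_i$ has one nonzero partial derivative almost everywhere, but needs all $D$ variables. So Assumption 4.1 cannot be weakened to Lipschitz continuity.

## 6 Conclusion

In this paper, we showed that for $C^1$ functions on a cube, the loss of variable selection is controlled by the importance of the variables at each point separately, with constants that depend only on $d$. One fixed set of $d$ variables works for all fill-ins, and $d(d+1)/2$ variables work against a fill-in chosen afterwards.

However, our constants are exponential or factorial in $d$, while our lower bound is linear. The bound of [1] can therefore be numerically better when $\rho_d$ and $\tau_d$ are comparable. We do not know whether $d$ variables suffice for the worst-case value, and we have not optimized the regret exponent. Our guarantees concern MaxMin-VS and not MCTS-VS itself.

## A Details of Theoretical Analysis

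### A.1 Detailed Proof of Theorem 4.2

For a base point $z\in X$, let $\operatorname{supp}_z x=\{i:x_i\ne z_i\}$. Lemma A.1 constructs the deformation. It is the only step in the proofs of Theorems 4.2 and 4.3 that uses derivatives.

**Lemma A.1.** *Let $\tau>\tau_d(f)$, let $n>d$ be an integer, and let $z\in X$. There is a homotopy $\Gamma_s:X\to X$, $0\le s\le1$, with $\Gamma_0=\mathrm{id}$, such that for all $x$ and $s$,*

$$\operatorname{supp}_z\Gamma_s(x)\subseteq\operatorname{supp}_zx,\qquad|\operatorname{supp}_z\Gamma_1(x)|<n,\qquad|f(\Gamma_s(x))-f(x)|\le\frac{n\tau}{n-d}.$$

*Proof.* Choose $\tau'$ with $\tau_d(f)<\tau'<\tau$. The relatively open sets $\{x:\sum_{i\notin M}|\partial_if(x)|<\tau'\}$, for $|M|\le d$, cover $X$. Let $(\psi_M)$ be a subordinate continuous partition of unity, and put $w_i=\sum_{M\not\ni i}\psi_M\in[0,1]$. At every point,

$$\sum_i(1-w_i)\le d,\qquad\sum_iw_i|\partial_if|\le\tau'. \tag{2}$$

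Choose a large integer $p$, and let $h=n/((n-d)p)$. By uniform continuity, we may assume that $\|x-x'\|_\infty\le h$ implies $\|\nabla f(x)-\nabla f(x')\|_1\le\tau-\tau'$.

One *step* moves each $x_i$ toward $z_i$ by $\min\{|x_i-z_i|,hw_i(x)\}$. This is a continuous map of $X$ that never enlarges the support. By (2), $f$ changes by at most $h\tau$ along the segment of a step. Let $\Gamma$ traverse the segments of $p$ successive steps. The first and third claims follow.

Suppose that $n$ coordinates still differ from $z$ at the end. Each of them moved by the full amount $hw_i$ in every step, and by less than 1 in total. But by (2), their total movement is at least $ph(n-d)=n$. This contradiction proves the second claim. ∎

Next we express this property through lifetimes. Fix a PL function $g$. For $S\subseteq A\subseteq[D]$ with $S\ne\emptyset$, define

$$F_A(z)=\{x:\operatorname{supp}_zx\subseteq A\},\qquad Z_S(z)=\{x:x_i=z_i\text{ for some }i\in S\},$$

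$$\lambda(S,A;z)=\ell\big(F_A(z),\,F_A(z)\cap Z_S(z)\big).$$

Note that $\Lambda_S(z):=\lambda(S,[D];z)$ depends on $z$ only through $z_S$.

For a nonempty family $\mathcal A\subseteq2^{[D]}$ that is closed under taking subsets, let $X_{\mathcal A}(z)=\bigcup_{A\in\mathcal A}F_A(z)$. For $j\ge0$, define

$$\theta_j(g)=\sup\ \ell\big(X_{\mathcal A}(z),X_{\mathcal B}(z)\big).$$

The supremum is over all $z$ and all such families $\mathcal B\subseteq\mathcal A$ for which every set in $\mathcal A\setminus\mathcal B$ has more than $j$ elements. All of these polyhedra are star-shaped about $z$, so their lifetimes are finite.

**Lemma A.2.** *If $|g(x)-g(x')|\le|f(x)-f(x')|+2\epsilon$ for all $x,x'$, then $\theta_d(g)\le(d+1)\tau_d(f)+2\epsilon$.*

*Proof.* Apply Lemma A.1 with $n=d+1$. The homotopy preserves $X_{\mathcal A}(z)$ and $X_{\mathcal B}(z)$, and raises $g$ by at most $\theta=(d+1)\tau+2\epsilon$. Its final map sends $X_{\mathcal A}(z)$ into $X_{\mathcal B}(z)$. So the inclusion of the pair at level $t$ into the pair at level $t+\theta$ is homotopic to a map into the subspace, and it induces zero. Let $\tau\downarrow\tau_d(f)$. ∎

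**Lemma A.3.** *Let $j\ge1$.*

*(a) $\max g-\min g\le\theta_0(g)$.*

*(b) $\theta_{j-1}(g)\le\theta_j(g)+\sup_{|S|=j,\,z}\lambda(S,S;z)$, where an empty supremum is 0.*

*(c) If $|S|=j$ and $S\subseteq A\subseteq A'$, then for every base point $z$,*

$$\ell\big(F_{A'},\,F_A\cup(F_{A'}\cap Z_S)\big)\le\theta_j(g),\qquad|\lambda(S,A;z)-\lambda(S,A';z)|\le\theta_j(g).$$

*Proof.* (a) Let $z$ maximize $g$, and consider the pair $(X,\{z\})$. A minimizer of $g$ represents a nonzero class of degree 0 at every level $t$ with $\min g\le t<\max g$.

(b) Suppose that all sets in $\mathcal A\setminus\mathcal B$ have size at least $j$. Then $\mathcal B'=\mathcal B\cup\{S\in\mathcal A:|S|=j\}$ is closed under subsets, and $\ell(X_{\mathcal A},X_{\mathcal B'})\le\theta_j(g)$.

For $S\in\mathcal B'\setminus\mathcal B$, we have $F_S\cap X_{\mathcal B}=F_S\cap Z_S$. Two different such sets $F_S$ meet inside $X_{\mathcal B}$. By (L2), $\ell(X_{\mathcal B'},X_{\mathcal B})$ is the maximum of $\lambda(S,S;z)$ over these $S$. Now apply (L1).

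(c) Both spaces in the first pair have the form $X_{\mathcal A}(z)$. A point of their difference has a support that contains $S$ and an index outside $A$. This proves the first inequality. For the second, apply (L1) to the triple

$$F_{A'}\cap Z_S\ \subseteq\ F_A\cup(F_{A'}\cap Z_S)\ \subseteq\ F_{A'}.$$

By (L2), the pair formed by its first two spaces has lifetime $\lambda(S,A;z)$. ∎

*Proof of Theorem 4.2.* Suppose that the theorem fails. There are finitely many subsets, so some $c>3^d(d+1)\tau_d(f)$ has the following property. For every $S$ with $|S|\le d$, there is a fill-in $y^S$ such that $f([u,y^S])\le f^*-c$ for all $u$.

Take a PL function $g_0$ within $\epsilon$ of $f^*-f$, and let $g=\min\{g_0,c-\epsilon\}$. Lemma A.2 applies to $g$. Comparing $x^*$ with the point $y^\emptyset$ gives $\max g-\min g\ge c-2\epsilon$.

Let $1\le|S|=j\le d$, let $z\in X$, and put $z'=[z_S,y^S]$. The function $g$ is constant on $F_S(z')$, and both $F_S(z')$ and $F_S(z')\cap Z_S(z')$ are contractible. Hence $\lambda(S,S;z')=0$. Using Lemma A.3(c) twice,

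$$\lambda(S,S;z)\le\Lambda_S(z)+\theta_j(g)=\Lambda_S(z')+\theta_j(g)\le2\theta_j(g).$$

Lemma A.3(b) now gives $\theta_{j-1}(g)\le3\theta_j(g)$. By Lemmas A.3(a) and A.2,

$$c-2\epsilon\le\theta_0(g)\le3^d\big((d+1)\tau_d(f)+2\epsilon\big).$$

This is false for small $\epsilon$. ∎

### A.2 Detailed Proof of Theorem 4.3

The main step is to show that two disjoint sets of size $j$ cannot both carry long lifetimes.

Fix $z$ and disjoint sets $S,S'$ of size $j\ge1$. Identify $W=F_{S\cup S'}(z)$ with $U\times V$, where $U=[0,1]^S$ and $V=[0,1]^{S'}$. Let $\omega_V\in H^j(W,U\times\partial V)$ be the pullback of the generator of $H^j(V,\partial V)$. We say that a compact polyhedron $P\subseteq W$ *spans $V$* if $\omega_V$ restricts to a nonzero class in $H^j(P,P\cap(U\times\partial V))$. Spanning $U$ is defined symmetrically.

For $j=1$, spanning means joining two opposite sides of a square. The following crossing property is a version of the Poincaré–Miranda argument.

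**Lemma A.4.** *If $P$ spans $V$ and $P'$ spans $U$, then $P\cap P'\ne\emptyset$.*

*Proof.* Translate $U$ and $V$ so that they are centered at 0. For $((u,v),(u',v'))\in P\times P'$, let

$$\Phi_\kappa=(v-\kappa v',\ u'-\kappa u)\in\mathbb R^{2j}.$$

Let $E\subseteq P\times P'$ be the set where $v\in\partial V$ or $u'\in\partial U$. For $0\le\kappa<1$, the map $\Phi_\kappa$ has no zero on $E$. These maps are therefore homotopic as maps $(P\times P',E)\to(\mathbb R^{2j},\mathbb R^{2j}\setminus\{0\})$.

The map $\Phi_0$ pulls the generator back to the cross product of the restrictions of $\omega_V$ and $\omega_U$. This is nonzero by the Künneth formula. So $\Phi_\kappa$ has a zero for every $\kappa<1$. By compactness $\Phi_1$ has a zero, which gives a common point. ∎

**Lemma A.5.** *Let $Z=W\cap Z_S(z)$, $\theta>\theta_j(g)$ and $s=t+j\theta$. If $\mathcal H_t(W,Z)\to\mathcal H_s(W,Z)$ is nonzero, then both $W\cap\{g\le s\}$ and $W\cap\{g\ge s\}$ span $V$.*

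*Proof.* Triangulate $W$, with ordered vertices, so that the following are subcomplexes:

- $Z$, and $U\times\sigma$ for every face $\sigma$ of the cube $V$;
- $W_{t+l\theta}$ for $0\le l\le j$, and $W'=W\cap\{g\ge s\}$.

All chains are simplicial over $\mathbb F_2$, and **all statements about chains are modulo chains in $Z$**. Write $\partial^*$ for the coboundary. For a chain $c$ and a cochain $\xi$,

$$\partial(c\frown\xi)=(\partial c)\frown\xi+c\frown\partial^*\xi. \tag{3}$$

The chain $c\frown\xi$ lies in every subcomplex that contains $c$. It is zero if $\xi$ vanishes on such a subcomplex.

Let $a$ be a cycle in $W_t$ that is not a boundary in $W_s$. Write $c\sim c'$ if $c+c'$ is a boundary in $W_s$.

*Step 1: extend $a$ over $V$.* Write $\sigma'\prec\sigma$ if $\sigma'$ is a facet of $\sigma$, and regard the empty face as the only facet of a vertex. Set $c_\emptyset=a$ and $b_\emptyset=0$. By induction on $\dim\sigma$, we choose chains $c_\sigma$ such that

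$$b_\sigma:=\partial c_\sigma+\sum_{\sigma'\prec\sigma}c_{\sigma'}\quad\text{lies in }U\times\sigma. \tag{4}$$

For $\sigma\ne V$, the chain $c_\sigma$ will lie at level $t+(\dim\sigma+1)\theta$.

Let $\zeta=\sum_{\sigma'\prec\sigma}c_{\sigma'}$. Each face of codimension two in $\sigma$ lies in exactly two facets, so $\partial\zeta=\sum_{\sigma'\prec\sigma}b_{\sigma'}$. Thus $\zeta$ is a cycle of the pair $(W,(U\times\sigma)\cup Z)$ at level $t+(\dim\sigma)\theta$.

This pair has lifetime less than $\theta$. To see this, apply Lemma A.3(c) after replacing $z_{S'}$ by a vertex of $\sigma$, which changes neither $W$ nor $Z$. Hence the required $c_\sigma$ exists. For $\sigma=V$, we take $c_V=0$.

All of these chains lie in $W_s$. By (4),

$$\partial b_\sigma=\sum_{\sigma'\prec\sigma}b_{\sigma'},\qquad b_\sigma\sim a\ \text{ if $\sigma$ is a vertex}. \tag{5}$$

In particular, $\partial b_V$ lies in $U\times\partial V$.

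*Step 2: recover $a$ by a cap product.* Number the coordinates of $V$ as $v_1,\dots,v_j$. Let $\chi_l$ be the 0-cochain that equals 1 exactly on the vertices with $v_l=1$. Put

$$\Omega_l=\partial^*\chi_l\smile\dots\smile\partial^*\chi_j,\qquad\Omega_{j+1}=1.$$

The cocycle $\partial^*\chi_l$ vanishes on $\{v_l=0\}$ and $\{v_l=1\}$, and represents the pullback of the generator of $H^1([0,1],\{0,1\})$. Hence $\Omega_1$ represents $\omega_V$.

Let $\sigma_l=\{v_1=\dots=v_l=1\}$, with $\sigma_0=V$. The cochain $\xi=\chi_l\smile\Omega_{l+1}$ has coboundary $\Omega_l$. It equals $\Omega_{l+1}$ on $U\times\sigma_l$, and it vanishes over every other facet of $\sigma_{l-1}$. By (3) and (5),

$$b_{\sigma_{l-1}}\frown\Omega_l\ \sim\ b_{\sigma_l}\frown\Omega_{l+1}.$$

Applying this for $l=1,\dots,j$ gives $b_V\frown\Omega_1\sim b_{\sigma_j}\sim a$. Also, by (3),

$$b_V\frown\partial^*\pi\sim0\quad\text{for every cochain $\pi$ that vanishes on }U\times\partial V. \tag{6}$$

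*Step 3: both sides span.* Let $P$ be $W_s$ or $W'$, and suppose that $P$ does not span $V$. Then $\Omega_1=\partial^*\pi$ on $P$, for some cochain $\pi$ on $P$ that vanishes on $P\cap(U\times\partial V)$. Extend $\pi$ by zero, and let $\Omega'=\Omega_1+\partial^*\pi$. This cocycle vanishes on $P$ and on $U\times\partial V$. By (6), $b_V\frown\Omega'\sim a$.

If $P=W_s$, then $b_V\frown\Omega'=0$, which contradicts the choice of $a$.

Let $P=W'$. We have $Z=U_0\times V$, where $U_0\subseteq U$ is contractible. By the Künneth formula, the pair $(W,Z\cup(U\times\partial V))$ has zero homology. So $b_V=\partial\mu+\nu$, with $\mu$ a chain in $W$ and $\nu$ a chain in $U\times\partial V$. By (3),

$$b_V\frown\Omega'=\partial(\mu\frown\Omega').$$

Every simplex lies in $W_s$ or in $W'$, and $\Omega'$ vanishes on $W'$. Therefore $\mu\frown\Omega'$ lies in $W_s$. Again $a\sim0$, a contradiction. ∎

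**Lemma A.6.** *If $S,S'$ are disjoint sets of size $j\ge1$, then for all $z,z'\in X$,*

$$\min\{\Lambda_S(z),\Lambda_{S'}(z')\}\le(j+1)\theta_j(g).$$

*Proof.* The two quantities depend only on $z_S$ and $z'_{S'}$, so we may assume that $z=z'$. Suppose that both exceed $(j+1)\theta_j(g)$. By Lemma A.3(c), $\ell(W,Z)=\lambda(S,S\cup S';z)>j\theta_j(g)$.

Hence there are $\theta>\theta_j(g)$, $e>0$ and $t$ such that $\mathcal H_t(W,Z)\to\mathcal H_{s+e}(W,Z)$ is nonzero, where $s=t+j\theta$. This map factors through $\mathcal H_t\to\mathcal H_s$ and also through $\mathcal H_{t+e}\to\mathcal H_{s+e}$, so both are nonzero. By Lemma A.5, the subsets $\{g\le s\}$ and $\{g\ge s+e\}$ of $W$ span $V$.

By symmetry, there are $s'$ and $e'>0$ such that $\{g\le s'\}$ and $\{g\ge s'+e'\}$ span $U$. Lemma A.4 gives both $s\ge s'+e'$ and $s'\ge s+e$, which is impossible. ∎

*Proof of Theorem 4.3.* We prove the following claim by induction on $j$.

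> Every PL function $g$ on a cube has a decision tree of depth $j(j+1)/2$ such that $g$ varies by at most $\frac{(j+3)!}6\theta_j(g)$ among inputs that give the same readings.

For $j=0$, this is Lemma A.3(a). Let $j\ge1$. Call a set $S$ of size $j$ *heavy* if $\Lambda_S(z)>(j+1)\theta_j(g)$ for some $z$. If there is a heavy set, fix one and read its $j$ variables. Otherwise read nothing. Let $g'$ be the function of the unread variables obtained by fixing the values read.

By Lemma A.6, no set $S'$ of $j$ unread variables is heavy. By Lemma A.3(c), $\lambda(S',S';z)\le(j+2)\theta_j(g)$ for every $z$. The pairs that define $\theta_j$ and $\lambda(S',S';\cdot)$ for $g'$ are also pairs for $g$, with a base point that takes the values read. So Lemma A.3(b), applied to $g'$, gives

$$\theta_{j-1}(g')\le(j+3)\theta_j(g).$$

Continuing with the tree for $g'$ proves the claim.

Now take a PL function $g$ within $\epsilon$ of $f$. By the claim and Lemma A.2, there is a tree of depth $d(d+1)/2$ whose error for $f$ is at most $K_d\tau_d(f)+O_d(\epsilon)$.

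It remains to remove $\epsilon$. A tree is a map from finite sequences of readings to the finite set $[D]\cup\{\text{stop}\}$. Trees of the given depth thus form a compact space in the product topology. A violation of an error bound by a pair $x,x'$ depends on only finitely many values of this map, so the trees that meet the bound form a closed set. These sets are nonempty and nested as $\epsilon\downarrow0$, so they have a common element. ∎

### A.3 Proof of Proposition 4.4

We use Austin's theorem [16]. For each $\kappa>0$ there is a number $q$, independent of $D$, such that every function on $[0,1]^D$ that is 1-Lipschitz for $\|\cdot\|_\infty$ is within $\kappa$ in $L^1$ of a function of at most $q$ variables.

Let $a=\min\{1,\epsilon/(4L_1)\}$. Applying the theorem to $f/L_1$, we get a set $M$ of size bounded in terms of $d,L_1,\epsilon$ such that

$$F(u,y,y')=f([u,y])-f([u,y'])\quad\text{satisfies}\quad\mathbb E|F|\le a^{4d}\epsilon/2$$

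under the uniform distribution. Also $\tau_{2d}(F)\le2\tau_d(f)$ and $\|\nabla F\|_1\le2L_1$.

Run the steps of Lemma A.1 for $F$, with $2d$ in place of $d$, with $n=4d$, and with any $\tau>2\tau_d(f)$. Start from a maximizer of $F$, and take a uniformly random target $z$. The endpoint $e$ satisfies $F(e)\ge\max F-2\tau$, and it differs from $z$ on a set $R$ with $|R|<4d$.

Condition on the direction of every coordinate's target, on $R$, and on the coordinates of $z$ outside $R$. These data determine the trajectory. The only remaining constraint is that $z_i$ lies beyond $e_i$ for each $i\in R$. So these $z_i$ are independent and uniform on intervals of length at most 1 that start at $e_i$.

Thus $\|z-e\|_\infty\le a$ with probability at least $a^{4d}$, and

$$\mathbb E|F|\ge a^{4d}(\max F-2\tau-2L_1a).$$

Letting $\tau\downarrow2\tau_d(f)$ gives $\max F\le4\tau_d(f)+\epsilon$. ∎

### A.4 Proof of Theorem 4.5

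Let $S(\cdot)$ come from Theorem 4.3, and put $\gamma=K_d\tau_d(f)+2\epsilon$. Let $\bar w$ be the coordinatewise rounding of $w$ to a nearest point of $G$.

By the Gaussian tail bound and the choice of $r$, all $n_0$ estimates are accurate to $\epsilon$ with probability at least $1-\delta/3$. Rounding $k$ variables changes $f$ by at most $kL/m\le\epsilon$. On this event, for every estimated point $x$ and every $w\in X$,

$$x_{S(w)}=\bar w_{S(w)}\quad\Longrightarrow\quad|\hat f(x)-f(w)|\le\gamma. \tag{7}$$

*Screening.* Call $i$ *influential* if there are points $w,w'$ that differ only in coordinate $i$ and have $|f(w)-f(w')|>4\gamma$. Fix such a pair, and let $R=S(w)\cup S(w')\cup\{i\}$, so that $|R|\le2k+1$. With probability at least $(2m)^{-(2k+2)}$, a given execution of line 2 has

$$x_R=\bar w_R,\qquad x'_i=\bar w'_i,\qquad B\cap R=\{i\}.$$

In that case, by (7), $\hat f(x^A)$ is within $\gamma$ of $f(w')$ if $i\in A$, and within $\gamma$ of $f(w)$ otherwise. Two estimates of the same kind differ by at most $2\gamma$, and two of different kinds differ by more than $2\gamma$. So line 4 adds $i$ to $J$.

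Let $M^*$ be the set of influential variables in $S(x^*)$. By the choice of $n_1$, each of them has such an execution, except with total probability at most $\delta/3$. Then $M^*\subseteq J$.

*Scoring.* Condition on $J$. For each candidate $(M,u)$, fix a point $w$ with $w_M=u$ and $f(w)=\operatorname{val}(M,u)$. A point of line 5 agrees with $\bar w$ on $M\cup S(w)$ with probability at least $m^{-2k}$. There are at most $(1+n_1m)^k$ candidates. By the choice of $n_2$, every candidate has such a point, except with probability at most $\delta/3$. By (7), every score is then finite and at most $\operatorname{val}(M,u)+\gamma$.

Consider the candidate $(M^*,\bar x^*_{M^*})$ and any point consistent with it. We can make that point agree with $\bar x^*$ on $S(x^*)$ by changing at most $k$ variables that are not influential. This changes $f$ by at most $4k\gamma$. The resulting point has value at least $f^*-K_d\tau_d(f)-\epsilon$. So the score of this candidate is at least $f^*-(4k+1)\gamma$. Since $(\hat M,\hat u)$ has the largest score,

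$$\operatorname{val}(\hat M,\hat u)\ge f^*-(4k+2)\gamma.$$

*Regret.* The three failure probabilities sum to at most $\delta$. The parameter choices give $N=n_0r=\tilde O(\epsilon^{-2k-4}\log D)$. Each of the first $N$ evaluations has regret at most 1, and each later one has regret at most $(4k+2)\gamma$ under any fill-in. Thus $R_T\le N+(4k+2)\gamma T$, and substituting the stated value of $\epsilon$ completes the proof. ∎
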